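# LOWER BOUNDS AND THE CHOICE OF DISTANCE FOR MINIMUM PENALIZED DISTANCE ESTIMATORS OF A DENSITY AND ITS DERIVATIVES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $F_n$ be the empirical distribution function of a sample from $F$, and let $\hat F_n$ minimize $\|F_n-G\|_p+\beta\|G^{(m+1)}\|_1$. We study the maximal $L_s$-risk of $\hat F_n^{(i)}$, $1\le s<\infty$, $1\le i\le m$, over Gajek's class $\mathscr F(L,C)$ with $L$ and $C$ large enough. The rate $n^{-(m+1-i)/(2m+1)}$ is attainable if and only if $(m+1)/s=i+(m+1-i)/p$. Otherwise a power of $n$ is lost, however $\beta$ is chosen. We find this power exactly when $G$ is not required to be monotone, except for $p=\infty$, $s=i=1$. In particular, the optimal rate of the mean integrated square error of the density estimator requires $p=2m/(m-1)$. For $s>(m+1)/i$ every rearrangement-invariant norm, used as the distance, loses a power of $n$.

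**1. Introduction.** Let $F_n$ be the empirical distribution function (df) of $n$ independent observations with df $F$ and density $f$. Fix an integer $m\ge1$ and put $r=m+1$. Let $R(G)$ be the total variation of the measure $G^{(r)}$, so that $R(G)=\|G^{(r)}\|_1$ for smooth $G$. Denote by $\mathscr G$ the class of continuous functions on $\mathbf R$ with $R(G)<\infty$, and by $\mathscr G_+$ the class of df's in $\mathscr G$. Given a norm $\|\cdot\|$ and $\beta>0$, a *minimum penalized distance* (MPD) *estimator* in one of these classes is a member $\hat F_n$ of the class such that

$$\|F_n-\hat F_n\|+\beta R(\hat F_n)\le\inf_G\{\|F_n-G\|+\beta R(G)\}+\beta/n, \tag{1}$$

where $G$ runs over the same class. The last term makes room for smooth approximate minimizers. If the norm is that of $L_p(\mathbf R)$, we speak of an $L_p$-MPD estimator.

MPD estimators with the distance and the penalty generated by the same norm were studied by Reiss [15] for the supremum norm and by Gajek [7], [8] for $L_p$-norms. The paper [8] treats $p=1$, minimizing over df's for $m\le2$ and dropping monotonicity for $m>2$. It introduces the class $\mathscr F(L,C)$, which we take to consist of the df's with $F^{(m)}$ absolutely continuous, $R(F)\le C$ and

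$$\int|F(x+y)-F(x)|^{1/2}dx\le L|y|^{1/2}\quad\text{for } |y|\le1. \tag{2}$$

On this class the density estimator of [8] has the optimal $L_1$-rate. For its mean integrated square error (MISE), [8] gives the order $n^{-(2m-1)/(2m+1)}$ instead of the optimal $n^{-2m/(2m+1)}$, and suggests that the choice of the distance is responsible.

We determine how far this can be improved on $\mathscr F(L,C)$, for large $L$ and $C$, by changing $\beta$ or the distance while keeping the penalty. With the $\beta$ of [8], the order found there cannot be improved. Another $\beta$ gives $n^{-(2m-1)/(2m)}$ in the class $\mathscr G$, and no $\beta$ does better in either class. The $L_2$-distance is not optimal either: the only $L_p$-distance that is has $p=2m/(m-1)$.

These are special cases of the results of Section 2, which cover the derivatives of orders $1,\dots,m$ and all $L_s$-losses with $1\le s<\infty$. Section 3 compares them with other work. The proofs are collected in the Appendix.

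**2. The $L_s$-rates of convergence of the MPD estimators.** Let $1\le i\le m$, $1\le s<\infty$ and $1\le p\le\infty$. We assume throughout that $L$ and $C$ exceed a constant depending only on $m$; the upper bounds do not need this. The *risk* of $\hat F_n$ is

$$\sup_{F\in\mathscr F(L,C)}\big(\mathrm E\|\hat F_n^{(i)}-F^{(i)}\|_s^{\,s\wedge2}\big)^{1/(s\wedge2)}.$$

Put

$$\rho_0=\frac{r-i}{2m+1},\qquad \Gamma=\frac rs-i-\frac{r-i}{p}. \tag{3}$$

It is classical that no estimator has risk $o(n^{-\rho_0})$ (cf. [2]). Let $a=m$ if $\Gamma\le0$, and $a=2m+1$ if $\Gamma>0$. Define $b>0$ and $\rho=\rho(p)$ by

$$b=a-i+\frac{r-a}{s},\qquad \frac1\rho=\frac1{\rho_0}+\frac{(2i-1)(a-r)\,\Gamma}{(r-i)\,b\,[\,i+(r-i)/p\,]}. \tag{4}$$

Then $0<\rho\le\rho_0$, with equality exactly when $\Gamma=0$. By a rearrangement-invariant (r.i.) norm we mean an r.i. Banach function norm on $\mathbf R$ in the sense of [1], for example an $L_p$, Orlicz or Lorentz norm.

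THEOREM 2.1. (a) *There are $\delta>0$ and compactly supported distributions $F\in\mathscr F(L,C)$, depending on $n$, such that the following holds with probability tending to one. For all $\beta>0$, every $L_p$-MPD estimator in $\mathscr G$ or in $\mathscr G_+$ satisfies*

$$\|\hat F_n^{(i)}-F^{(i)}\|_s>\delta n^{-\rho(p)}.$$

(b) *If $s>r/i$, the same holds simultaneously for the MPD estimators of all r.i. norms, with the exponent*

$$\rho(\infty)=\frac{i(m-i+1/s)}{2im-i+1/s}<\rho_0 .$$

The theorem thus covers a $\beta$ chosen with knowledge of both the data and $F$. In (b) the norm may be chosen in this way too.

THEOREM 2.2. *Let $\beta=n^{-(m+1)/(2m+1)}$, and let the class be $\mathscr G$ or $\mathscr G_+$.*

(a) *If $\Gamma=0$, the $L_p$-MPD estimators have risk $O(n^{-\rho_0})$.*

(b) *The MPD estimators of the norm $\|\cdot\|_1+\|\cdot\|_\infty$ have risk $O(n^{-\rho_0})$ for all $1\le i\le m$ and $1\le s\le r/i$.*

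The two theorems together give our main conclusion.

COROLLARY 2.3. *In either class, an $L_p$-MPD estimator can be tuned to have risk $O(n^{-\rho_0})$ if and only if*

$$\frac{m+1}{s}=i+\frac{m+1-i}{p}.$$

*This rate is attainable with some r.i. norm if and only if $s\le(m+1)/i$.*

Next we show that the exponent (4) is exact. Put

$$h=n^{-(1-2\rho)/(2i-1)},\qquad \sigma=(h/n)^{1/2}. \tag{5}$$

THEOREM 2.4. *Let $\Gamma\ne0$, and exclude the case $p=\infty$, $s=i=1$. For $p<\infty$ let $\hat F_n$ minimize $\|F_n-G\|_p^p+\sigma^{p-1}h^rR(G)$ over $\mathscr G$. For $p=\infty$ let it minimize $R(G)$ over $\mathscr G$ subject to $\|F_n-G\|_\infty\le\sigma$. Then, for large $n$, $\hat F_n$ is almost surely an $L_p$-MPD estimator, with $\beta$ depending on the data if $p>1$, and its risk is $O(n^{-\rho(p)})$.*

COROLLARY 2.5. *Let $p^*=2m/(m-1)$, with $p^*=\infty$ for $m=1$. The best order of the maximal MISE of $L_p$-MPD density estimators in $\mathscr G$ is $n^{-2\rho}$, where*

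$$2\rho=\frac{(4m-2)(p+m)}{(4m-1)p+4m^2+1}\ \ (p\le p^*),\qquad 2\rho=\frac{6m(p+m)}{(7m+2)p+6m^2+m}\ \ (p\ge p^*).$$

*No better order is possible in $\mathscr G_+$. If $p=1$ and $\beta\asymp n^{-(m+1)/(2m+1)}$, then in both classes the maximal MISE is at least of order $n^{-(2m-1)/(2m+1)}$.*

For $m=2$, the exponent in [8] is $3/5$. The exponents for $p=1,2,4,\infty$ are $3/4$, $24/31$, $4/5$ and $3/4$, respectively.

**3. Some comments.** The equation $\Gamma=0$ is the relation between the exponents in the Gagliardo–Nirenberg inequality [14]:

$$\|u^{(i)}\|_s\le K\|u\|_p^{1-i/r}R(u)^{i/r}\qquad(u\in L_p(\mathbf R)\cap\mathscr G,\ \ \Gamma=0). \tag{6}$$

(The extension to measures $u^{(r)}$ is by mollification.) Bounding the loss by interpolation between the fit and the penalty is a known method; see [7], [8], Nemirovski [13], and [10], [5]. We use it for Theorem 2.2. The new ingredient there is a comparison function which is a df for every $m$ and which costs no logarithm in the supremum norm. In particular, the restriction to $m\le2$ for df-valued estimators in [8] is unnecessary for the $L_1$-rate. Miller and Hohage [12] point to the need for a theory covering losses that interpolation does not bound sharply. For the present estimators, Theorem 2.1 shows that such losses do have slower rates.

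There are two obstructions. For $\Gamma<0$ the estimator must either flatten one narrow peak or follow the noise elsewhere. This example has support in a fixed interval, so the loss in the MISE for $p=1$ occurs even without the tails to which [8] attributes it. For $\Gamma>0$ the peak is replaced by a long row of low bumps, as long as (2) permits. Thus tails do harm when $p$ is too large.

Chan and Esedoḡlu [3] showed that $L_1$-fitting with a total variation penalty removes features according to their size and regardless of their height. The first example builds on this idea. Accordingly, for $p=i=1$ we get $\rho=b/(2b+1)$, the exponent of the best linear estimators in [6].

For $i=1$ and $s>m+1$, the estimator of Goldenshluger and Lepski ([9], Theorem 2 and Corollary 1) attains, up to logarithms, the exponent

$$\min\Big\{\frac m{2m+1},\ \frac{m-1+1/s}{2m-1}\Big\}.$$

This exceeds $\rho(\infty)$, so the barrier in Theorem 2.1(b) belongs to the method. For $m=1$ and $p=\infty$ the method is a version on the whole line of the taut string with a constant tube radius [4], [11]. In regression the taut string has the optimal $L_2$-rate [11]. Here its best $L_s$-rate for $s\ge2$ is $n^{-1/(s+1)}$, while $n^{-1/\max(3,s)}$ is attainable up to logarithms. The multiscale distances of [13], [10], [5] are not r.i., and our bound does not apply to them.

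All our lower bounds concern the maximal risk. They make no assertion about a fixed $F$, or about classes on which $\|F^{(m+1)}\|_2$ is bounded. For $\Gamma\neq0$ we have not proved matching upper bounds in $\mathscr G_+$, nor in the case excluded from Theorem 2.4.

## APPENDIX

Throughout, $n$ is large. Constants, including those implied by $\lesssim$, do not depend on $n$, $F$ or the sample. Let $P$ and $P_n$ be the measures with df's $F$ and $F_n$. For an interval $S$, let $V(S)=\int_S|F^{(r)}|$, and let $\omega(S)$ be the oscillation of $F_n-F$ on the closure of $S$. The *cells* of length $\ell$ are the intervals $[k\ell,(k+1)\ell]$, and $I^*$ is the union of a cell $I$ and its two neighbours. When $u^{(k)}$ is a measure, $|u^{(k)}|$ denotes its variation.

If $|T|=\ell$ and $0\le j<k$, Taylor's formula and the equivalence of norms on polynomials give

$$\operatorname*{ess\,sup}_T|u^{(j)}|\lesssim \ell^{-j-1}\int_T|u|+\ell^{k-j-1}\int_T|u^{(k)}|. \tag{7}$$

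For the same reason, the first integral may carry a nonzero weight $\psi\ge0$ of fixed shape, rescaled to $T$. By (7), the densities in $\mathscr F(L,C)$ are uniformly bounded.

Fix an integer $N>r$ and a function $0\le\phi\le1$ which vanishes off $(0,1)$, is smooth and positive on $(0,1)$, equals $1$ on $[1/3,2/3]$, and equals $\min(x,1-x)^N$ near the endpoints. Let $\phi_J$ be its affine copy on an interval $J$. Unless stated otherwise, $N=r+1$.

LEMMA A.1. *Let $|J|=\ell$, $k\in\{m,r\}$, $0\le\theta\le1$, and let $u^{(k)}$ be a finite measure on $J$. Then, with $K=K(m,N)$,*

$$\int_J|(u-\theta\phi_Ju)^{(k)}|\le\int_J|u^{(k)}|-\frac\theta2\int\phi_J|u^{(k)}|+K\theta\ell^{-k}\int\phi_J^{1-k/N}|u|.$$

Proof. Take $J=(0,1)$. By Leibniz's rule,

$$(u-\theta\phi u)^{(k)}=(1-\theta\phi)u^{(k)}-\theta\sum_{j=1}^k\binom kj\phi^{(j)}u^{(k-j)}.$$

Split $J$ into intervals $T$ whose lengths $t$ are comparable to their distances from $\{0,1\}$. On $T$ we have $\phi\asymp t^N$ and $|\phi^{(j)}|\lesssim t^{N-j}$. Applying (7) on short subintervals of $T$ gives, for any $\varepsilon>0$,

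$$t^{-j}\int_T|u^{(k-j)}|\le\varepsilon\int_T|u^{(k)}|+K_\varepsilon t^{-k}\int_T|u|.$$

Multiply by $t^N$, sum over $T$, and take $\varepsilon$ small. ∎

A function is called *admissible* if it belongs to the class under consideration.

LEMMA A.2. *Let $J_-,J_0,J_+$ be consecutive intervals of length $\ell$, let $t>0$, and let $G$ be admissible, with $g=G'$. In the class $\mathscr G_+$ assume, for $J=J_-$ and $J=J_+$, that $g$ has mass at least $t$ on the middle third of $J$, and that on the rest of $J$ it is within $L_1$-distance $t$ of a polynomial of degree less than $m$. Then for each sign there is a function $0\le v\le t$, equal to $t$ on $J_0$ and to $0$ off $J_-\cup J_0\cup J_+$, such that $G\pm v$ is admissible and*

$$R(G\pm v)\le R(G)+K(m)\,t\ell^{-m}.$$

Proof. To raise $G$, add mass $t$ to $g$ on $J_-$ and remove mass $t$ on $J_+$. To lower $G$, do the reverse. Mass is added in the form $t\phi_J/\int\phi_J$, which increases $R$ by $O(t\ell^{-m})$. In $\mathscr G$ it is removed in the same form.

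In $\mathscr G_+$ remove $\theta\phi_Jg$, where $\theta=t/\int\phi_Jg\le1$. This keeps $g$ nonnegative. Let $q$ be the polynomial in the assumption. Equivalence of norms, applied on the outer thirds of $J$, gives $\int_J|q|\lesssim\int\phi_Jg+t$. Hence $\int_Jg\lesssim\int\phi_Jg$. By Lemma A.1 with $k=m$, the removal increases $R$ by $O(t\ell^{-m})$. ∎

LEMMA A.3. *Let $n^{-1+\varepsilon}\le h\le1$ for a fixed $\varepsilon>0$, and let $\sigma=(h/n)^{1/2}$. For the cells $I$ of any length $\ell$ and for any interval $S$,*

$$\sum_IP(I)^{1/2}\lesssim1+\ell^{-1/2},\qquad \mathrm E\,\omega(S)\lesssim(P(S)/n)^{1/2}. \tag{8}$$

*If $|S|\lesssim h$, then for every fixed $t\ge2$*

$$\mathrm E\Big(\frac{\omega(S)}\sigma\Big)^t\lesssim\frac{P(S)}h,\qquad \Pr\{\omega(S)>\sigma/2\}\lesssim\frac{P(S)}h\Big(\frac{|S|}h\Big)^t. \tag{9}$$

Proof. For $\ell\le1/2$ and $x\in I-\ell$ we have $P(I)\le F(x+2\ell)-F(x)$, so (2) gives the first bound. Longer cells are cut into equal pieces with length in $[1/4,1/2]$.

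Condition on the number of observations in $S$ and apply the Dvoretzky–Kiefer–Wolfowitz inequality [16]. Together with Rosenthal's inequality for that number, this yields

$$\mathrm E\,\omega(S)^t\lesssim(P(S)/n)^{t/2}+P(S)n^{1-t}\qquad(t\ge2).$$

Both moment bounds follow. By Markov's inequality, for each fixed $k$ the probability in (9) is

$$\lesssim (P(S)/h)\,[(|S|/h)^k+(nh)^{-k}].$$

This suffices if $|S|\ge n^{-2}$, since then $(nh)^{-1}\le(|S|/h)^{\varepsilon/2}$. If $|S|<n^{-2}$, then $P(S)<\sigma/2$. As $n\sigma\to\infty$, the event then requires more than $k$ observations in $S$. Its probability is at most $(nP(S))^{k+1}\lesssim P(S)|S|^{(k-1)/2}$. ∎

*The two scales.* With $h$ and $\sigma$ as in (5), put $w=n^{-\rho/b}$ and $A=w^a$. Then

$$w^b=\sigma h^{-i}=n^{-\rho},\qquad A^{1-1/p}w^{r/p}=\sigma^{1-1/p}h^{r/p}. \tag{10}$$

Indeed, on taking logarithms the last identity becomes

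$$\rho\Big\{\frac{2i-1}{b}\Big(a+\frac{r-a}p\Big)+1+\frac{2r-1}p\Big\}=i+\frac{r-i}p,$$

which is a rearrangement of (4).

Since $0<\rho\le\rho_0$, we have $w\to0$ and $n^{-1+\varepsilon}\le h\le n^{-1/(2m+1)}$ for some $\varepsilon>0$. If $a=2m+1$, then $b\ge r-i$, so $w\ge n^{-1/(2m+1)}$. If $a=m$, then (10) reads

$$(A/\sigma)(h/w)^i=w^{-1/s}\to\infty,\qquad (A/\sigma)^{1-1/p}=(h/w)^{r/p}.$$

In this case $A\ge\sigma$ and $h\ge w$, and $h/w\to\infty$ if $p=\infty$. In both cases $nw^m\to\infty$ and $Aw^{-m}\ge n^{-2/3}$.

**Proof of Theorem 2.1.** In part (b) we use the scales belonging to $p=\infty$.

Let $f_0$ be a smooth density supported in $[-3,0]$ and equal to $1/2$ on $[-2,-1]$. Let $\chi$ be a smooth density supported in the interval of length $\eta<1/3$ centred at $1/2$. The number $\eta$ will depend only on $m$. Put $M=\lfloor w^{m-a}\rfloor$, $\mu=9mMA\asymp w^m$, and

$$f(x)=(1-\mu)f_0(x)+f_1(x),\qquad f_1(x)=\frac Aw\sum_{k=0}^{9mM-1}\chi\Big(\frac xw-k\Big).$$

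We have $\|f_1^{(m)}\|_1\lesssim MAw^{-m}\le1$. The function $f_1$ is $O(w^{a-1})$ and vanishes off an interval of length $O(w^{r-a})$. Its contribution to the integral in (2) is therefore

$$\lesssim(w^{r-a}+1)\,w^{(a-1)/2}|y|^{1/2}\le2|y|^{1/2}.$$

So $F\in\mathscr F(L,C)$ once $L$ and $C$ exceed a constant depending on $m$.

Let $G$ be admissible and at finite distance from $F_n$. Write $g=G'$, $u=G-F$ and $e=G-F_n$, and suppose that

$$\|u^{(i)}\|_s\le\delta w^b. \tag{11}$$

We shall lower $R(G)$ by more than $1/n$ without increasing $\|e\|$. This will be done on an event which does not depend on $G$ and whose probability tends to one. On that event $G$ violates (1) for every $\beta$.

*Step 1. Flattening a bump.* We construct $v_1$, supported in an interval $T\subset[0,\infty)$ of length $3w$, such that $G+v_1$ is admissible and

$$R(G+v_1)\le R(G)-Aw^{-m},\qquad |e+v_1|\le\max(|e|,\,80mA). \tag{12}$$

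Divide $[0,9mMw]$ into $M$ windows, each consisting of $9m$ cells of length $w$. Since $n\mu\to\infty$, their total $P_n$-mass is at most $2\mu$ with probability tending to one. Then at least half of them have $P_n$-mass at most $36mA$. By (11), one of these windows, say $W$, satisfies

$$\int_W|u^{(i)}|^s\le2\delta^sw^{bs}/M\le4\delta^sA^sw^{1-is}.$$

Rescale both axes so that $A=w=1$. There is a polynomial $Q$ of degree less than $i$ which agrees with $e$ at the left end of $W$ and satisfies $\int_W|u'-Q'|\lesssim\delta$. For small $\delta$ it follows that $|e-Q|\le37m$ on $W$.

The polynomials $Q'$, $Q-40m$ and $Q+40m$ have fewer than $3m$ sign changes in all. Hence $W$ contains three consecutive cells $J_-,J_0,J_+$ on whose union $T$ none of them changes sign.

Put $q=Q'$, unless the class is $\mathscr G_+$ and $Q'\le0$ on $T$. In that case put $q=0$. On the outer thirds of the cells we then have $f=0$ and $g\ge0$, so $|Q'|\le|u'-Q'|$ there, and hence $\int_T|Q'|\lesssim\delta$. Thus in all cases, for small $\delta$,

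$$\int_T|g-q-f|\le1/10, \tag{13}$$

and $q\ge0$ on $T$ if the class is $\mathscr G_+$.

Write $\phi=\phi_{J_0}$. By (13), $z=\int\phi(g-q)$ lies in $[0.9,1.1]$. Define $v_0$, supported in $J_0$, by

$$v_0'=\frac14\Big[\frac{z\phi}{\int\phi}-\phi(g-q)\Big].$$

Then $|v_0|\le1/2$. The function $G+v_0$ is admissible, because in $\mathscr G_+$ we have $g+v_0'\ge(1-\phi/4)g$. Lemma A.1, applied to $g-q$, gives

$$R(G+v_0)\le R(G)-\frac18\int\phi|g^{(m)}|+K(m).$$

By (13), $g-q$ has mass at least $0.9$ on an interval of length $\eta$ in the middle third of $J_0$, while $\int_{J_0}|g-q|\le1.1$. Applying (7) on that middle third, we get

$$\int\phi|g^{(m)}|\ge c(m)/\eta-K(m).$$

If $|Q|\le40m$ on $T$, take $v_1=v_0$; then $|e+v_1|\le80m$ on $T$. If $Q\ge40m$ on $T$, then $e\ge3$ there. By (13), Lemma A.2 applies to $G+v_0$ with $t=1/2$, and we take $v_1=v_0-v$. Since $-1\le v_1\le0$, we have $|e+v_1|\le|e|$. If $Q\le-40m$ on $T$, take $v_1=v_0+v$ in the same way.

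The function $v$ adds at most $K(m)$ to the penalty. So for $\eta=\eta(m)$ small enough, $R(G+v_1)\le R(G)-1$ in all three cases. In the original units this is (12).

*Step 2. Following the noise.* Let $h_1=\Lambda h$ and $\sigma_1=(h_1/n)^{1/2}$, where $\Lambda$ is a large constant fixed in Step 3. We construct $v_2$, supported in $[-2,-1]$, and an interval $J$ of length $h_1/(6r)$, such that $G+v_2$ is admissible and

$$R(G+v_2)\le R(G)+K_1\sigma_1h_1^{-m},\qquad |e+v_2|\le|e|,\qquad |e+v_2|=|e|-\sigma_1\ge\sigma_1\ \text{ on }J. \tag{14}$$

Here $K_1$ depends only on $m$.

Place $\lfloor1/h_1\rfloor$ nonoverlapping intervals of length $h_1$ in $[-2,-1]$. For such an interval $I$, with left end $x$, let $\xi(y)=(F_n-F)(y)-(F_n-F)(x)$. Divide $I$ into $r$ equal parts and let $T_0,\dots,T_m$ be their right halves. Call $I$ *rough* if $(-1)^j\xi>3\sigma_1$ on $T_j$ for every $j$.

The density $f$ is constant on $[-2,-1]$. So the joint law of the processes $\xi/\sigma_1$ on two distinct intervals, rescaled to $[0,1]$, does not depend on the pair. Since $h_1\to0$ and $nh_1\to\infty$, it converges to the law of two independent Brownian motions with variance parameter $1/2$. (Apply the central limit theorem to the two counts, and Donsker's theorem given the counts.) The event defining roughness has positive Wiener measure and a null boundary. By Chebyshev's inequality, with probability tending to one at least a fixed positive fraction of the intervals are rough.

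By (11), some rough $I$ then has $\int_I|u^{(i)}|^s\lesssim h_1\delta^sw^{bs}$. Hence there is a polynomial $Q$ of degree less than $i$ with $Q(x)=e(x)$ and

$$\int_I|u'-Q'|\lesssim\delta h_1^iw^b=\delta\Lambda^{i-1/2}\sigma_1.$$

Take $\delta$ so small, depending on $\Lambda$, that the integral is at most $\sigma_1$. Then $|e-Q+\xi|\le\sigma_1$ on $I$. The polynomial $Q$ cannot change sign $m$ times, so $(-1)^jQ\le0$ throughout some $T_j$. On this $T_j$ we have $(-1)^je\le-2\sigma_1$. Apply Lemma A.2 to the three thirds of $T_j$, with $t=\sigma_1$ and the sign $(-1)^j$. This gives (14).

It remains to check the assumptions of that lemma in $\mathscr G_+$. On $I$, the function $g$ is within $L_1$-distance $\sigma_1$ of the polynomial $f+Q'$. If $i=1$, then $Q'=0$, and the mass condition follows from $\sigma_1=o(h_1)$. If $i\ge2$, then $|u|\le1$ and (7) give

$$\|u'\|_\infty\lesssim\ell^{-1}+\ell^{i-1-1/s}\|u^{(i)}\|_s\quad\text{for every }\ell>0.$$

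Taking $\ell$ large and fixed, we get $g\ge1/4$ on $[-2,-1]$ for large $n$. The mass condition follows again.

*Step 3. Combining the two changes.* The supports of $v_1$ and $v_2$ are separated. So $G+t_1v_1+t_2v_2$ is admissible for $t_1,t_2\in[0,1]$, and the effects of the two changes add. Put $\alpha_1=Aw^{-m}$, $\alpha_2=K_1\sigma_1h_1^{-m}$ and $\alpha=\min(\alpha_1/2,\alpha_2)$. Then $n\alpha\to\infty$.

Let $p<\infty$, and take $t_1=2\alpha/\alpha_1$, $t_2=\alpha/\alpha_2$. By (12), (14) and convexity, $R$ decreases by at least $\alpha$, while $\int|e|^p$ changes by at most

$$3t_1w(80mA)^p-t_2\frac{\sigma_1^ph_1}{6r}=\alpha\Big[6(80m)^pA^{p-1}w^r-\frac{\sigma_1^{p-1}h_1^r}{6rK_1}\Big].$$

By (10), $A^{p-1}w^r=\sigma^{p-1}h^r$. So the bracket is negative for a large constant $\Lambda$.

Let $p=\infty$. Then $A=\sigma$, and we choose $\Lambda$ so that $80mA\le\sigma_1$. By (14), $\|e\|_\infty\ge2\sigma_1$. Hence $v_1$ alone lowers $R$ by at least $\alpha_1$ without increasing $\|e\|_\infty$. This proves (a).

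In (b) we keep this $\Lambda$. Now $a=m$ and $w/h\to0$, so $\alpha_1=1$ and $\alpha_2\to0$. Adding $v_1+v_2$ therefore lowers $R$ by at least $1/2$. Moreover, for every $y\ge0$,

$$\int(|e+v_1+v_2|-y)_+\le\int(|e|-y)_+ . \tag{15}$$

For $y\ge80mA$ this holds pointwise. For smaller $y$, the increase on $T$ is at most $240mAw$, while the decrease on $J$ is $\sigma_1h_1/(6r)$, which is larger.

The decreasing rearrangement $e^*$ satisfies $\int_0^te^*=\min_{y\ge0}\{ty+\int(|e|-y)_+\}$. So (15) gives $\int_0^t(e+v_1+v_2)^*\le\int_0^te^*$ for all $t>0$. By the Hardy–Littlewood–Pólya principle ([1], Chapter 2, Theorem 4.6), this implies $\|e+v_1+v_2\|\le\|e\|$ for every r.i. norm. ∎

**Proof of Theorem 2.2.** Here $h=n^{-1/(2m+1)}$ and $\sigma=h^r=\beta$. We construct a df $H$ which is close to $F_n$ and has a small penalty.

Let $B$ be the cardinal B-spline of degree $r$, and call $B(2^jx/h-l)$, $l\in\mathbf Z$, the splines of level $j$. The splines $\psi_k$ of level $0$, with supports $S_k$, sum to one. For each $j\ge0$, the refinement equation writes $\psi_k=\sum_\psi c_{k,\psi}\psi$ with $0\le c_{k,\psi}\le1$. The sum is over the $O(2^j)$ splines of level $j$ supported in $S_k$.

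Let $j_k$ be the least $j$ for which the supports $S$ of all these splines satisfy $\omega(S)\le\sigma$. Put $\zeta_k=2^{rj_k}\omega(S_k)/\sigma$. By (9), $\Pr\{j_k>j\}\lesssim2^{-jt}P(S_k)/h$ for every fixed $t$. Together with (9) and the Cauchy–Schwarz inequality on $\{j_k>0\}$, this gives $\mathrm E\zeta_k^t\lesssim P(S_k)/h\lesssim1$ for $t\ge2$. Hence, by (8),

$$h\sum_k(\mathrm E\zeta_k^2)^{1/2}\lesssim1,\qquad h\sum_k\mathrm E\zeta_k^s\lesssim1. \tag{16}$$

Let $\nu=P_n-P$, and write $\nu\psi=\int\psi\,d\nu$ and $P\psi=\int\psi\,dP$. For a spline $\psi$ of level $j$ with support $S$, put $\ell=2^{-j}h$ and, with $0/0=0$,

$$D_\psi=(\nu\psi)_+\frac{\psi}{\ell}-(\nu\psi)_-\frac{\psi f}{P\psi}.$$

Then $\int D_\psi=\nu\psi$. Since $(\nu\psi)_-\le P\psi$, we also have $D_\psi\ge-\psi f$. Integration by parts shows that the primitives of $\psi\,d\nu$ and of $D_\psi$ are $O(\omega(S))$, and they coincide off $S$. The weighted form of (7) gives $\|(\psi f)^{(m)}\|_1\lesssim\ell^{-m}P\psi+V(S)$. Therefore

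$$\|D_\psi^{(m)}\|_1\lesssim\ell^{-m}\omega(S)+V(S).$$

Let $H_k(x)=\int_{-\infty}^x\sum_\psi c_{k,\psi}D_\psi$, with the sum taken at level $j_k$, and let $H=F+\sum_kH_k$. Then $H'\ge f-\sum_k\psi_kf=0$ and $\int H'=1$, so $H$ is a df. The supports of the splines of one level have bounded overlap. Hence

$$|F_n-H|\lesssim\sigma\sum_k\min(1,\zeta_k)1_{S_k},\qquad \|H_k\|_\infty\lesssim\sigma\zeta_k,\qquad R(H_k)\lesssim h\zeta_k+V(S_k). \tag{17}$$

Put $Z=1+h\sum_k\zeta_k$. By (16) and (17), $\mathrm EZ^2\lesssim1$ and

$$\|F_n-H\|_1+\|F_n-H\|_\infty+\beta R(H)\lesssim\sigma Z.$$

In case (b), choose $p\in[1,\infty]$ so that $\Gamma=0$. In both cases, comparison with $H$ in (1) gives $\|\hat F_n-H\|_p\lesssim\sigma Z$ and $R(\hat F_n-H)\lesssim Z$. By (6),

$$\|\hat F_n^{(i)}-H^{(i)}\|_s\lesssim\sigma^{1-i/r}Z=n^{-\rho_0}Z.$$

It remains to compare $H$ with $F$. Let $\theta=si/r\le1$. Apply Hölder's inequality on $S_k$, then (6) with $\infty$ and $r/i$ in place of $p$ and $s$, and then (17):

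$$\|H_k^{(i)}\|_s^s\lesssim h^{1-\theta}(\sigma\zeta_k)^{s-\theta}(h\zeta_k+V(S_k))^\theta\le n^{-\rho_0s}\zeta_k^{s-1}(h\zeta_k+V(S_k)).$$

Bounded overlap and (16) now give $\mathrm E\|H^{(i)}-F^{(i)}\|_s^s\lesssim n^{-\rho_0s}$. ∎

**Proof of Theorem 2.4.** Write $G=\hat F_n$, $\Delta=G^{(i)}-F^{(i)}$ and, for $p<\infty$, $\lambda=\sigma^{p-1}h^r$. Minimizers exist, by (7), the Arzelà–Ascoli theorem and lower semicontinuity.

The function $\Psi(t)=\inf\{R(G_1):G_1\in\mathscr G,\ \|F_n-G_1\|_p\le t\}$ is convex. For $p<\infty$, the number $t_0=\|F_n-G\|_p>0$ minimizes $t^p+\lambda\Psi(t)$, and hence also $pt_0^{p-1}t+\lambda\Psi(t)$. So (1) holds with $\beta=\lambda/(pt_0^{p-1})$. For $p=\infty$, almost surely $\Psi$ is finite near $\sigma$, positive at $\sigma$ and zero at $1/2$. A supporting line at $\sigma$ has a negative slope $-1/\beta$, and (1) holds with this $\beta$.

*The case $p>1$.* For $\ell>0$ put

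$$\tau=\tau(\ell)=\sigma(h/\ell)^{r/(p-1)},\qquad y(\ell)=\tau\ell^{-i}.$$

By (10), $\tau(w)=A$ and $y(h)=n^{-\rho}$. We first prove a local estimate, by the cut-off argument used for Caccioppoli inequalities. If $I$ is a cell of length $\ell$ and $Q$ is a polynomial of degree at most $m$, then

$$|F_n-Q|\le\tau\ \text{ on }I^*\quad\Longrightarrow\quad|G^{(i)}-Q^{(i)}|\lesssim y(\ell)\ \text{ a.e. on }I. \tag{18}$$

Rescale so that $\ell=\tau=1$. For $p<\infty$ this makes $\lambda=1$. Let $u=G-Q$ and $\phi=\phi_{I^*}$, with $N$ so large that $1-r/N\ge1/p$. Compare $G$ with $G-\phi u=(1-\phi)G+\phi Q$. For $p<\infty$ put $X^p=\int\phi|F_n-G|^p$. Convexity and Lemma A.1 give

$$X^p+\frac12\int\phi|u^{(r)}|\le3+K\int\phi^{1/p}|u|\lesssim1+X.$$

Hence $X\lesssim1$ and $\int_I|u|+\int_I|u^{(r)}|\lesssim1$. For $p=\infty$ the competitor satisfies the constraint and $|u|\le2$ on $I^*$, so Lemma A.1 gives the same bound. Now (7) proves (18).

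Call $I$ *noisy* if $\omega(I^*)>\tau/2$, and *curved* if $(3\ell)^mV(I^*)>\tau/2$. If $I$ is neither, apply (18) to a Taylor polynomial of $F$ of degree $m$, shifted to agree with $F_n$ at the centre of $I$. This gives $|\Delta|\le Ky(\ell)$ a.e. on $I$.

Let $U_1(\ell)$ be the expected total length of the noisy cells, and $U_2(\ell)$ the total length of the curved cells. From now on $\ell$ runs over $\{2^jw:j\in\mathbf Z\}$, so that $y(\ell)$ is a decreasing geometric sequence. For $\ell_0$ in this set,

$$\mathrm E\int|\Delta|^s\,1\{|\Delta|>Ky(\ell_0)\}\lesssim\sum_{\ell\le\ell_0}y(\ell)^s\,[U_1(\ell)+U_2(\ell)]. \tag{19}$$

For $\ell\le h$ we have $\tau\ge\sigma$, and (9) gives $U_1(\ell)\lesssim(\ell/h)^t$ for every $t$. For $\ell\ge h$ we have $\tau\le\sigma$, and (8) with Markov's inequality gives

$$y(\ell)^sU_1(\ell)\lesssim y(\ell)^s\,\frac\sigma\tau\Big(\frac\ell h\Big)^{1/2}(1+\ell^{1/2})\le n^{-\rho s}\Big(\frac\ell h\Big)^{1/2-is}(1+\ell^{1/2}).$$

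So the sum of $y^sU_1$ over $\ell\le1$ is $O(n^{-\rho s})$. If $s>1$, so is the sum over all $\ell$.

Since $R(F)\le C$, we have $U_2(\ell)\lesssim\ell^r/\tau$. Hence

$$y(\ell)^sU_2(\ell)\lesssim n^{-\rho s}(\ell/w)^{s\Gamma/(1-1/p)}. \tag{20}$$

Suppose $\Gamma<0$. Then $s>1$ and $A=w^m$. For a small constant $c$ and $\ell\le cw$ there are no curved cells, because $\tau\ge w^m$. The remaining terms (20) sum to $O(n^{-\rho s})$. Letting $\ell_0\to\infty$ in (19) finishes this case.

Suppose $\Gamma>0$, so that $A=w^{2m+1}$. Then (19) with $\ell_0=w$ is $O(n^{-\rho s})$. It remains to bound the integrals of $\min(|G^{(i)}|,y(w))^s$ and $\min(|F^{(i)}|,y(w))^s$. Note that $y(w)^sw^{-m}=n^{-\rho s}$.

If $P_n(I^*)\le\tau$, then (18) applies with a constant $Q$. Also $\Pr\{P_n(I^*)>\tau\}\le(P(I^*)/\tau)^{1/2}$. Therefore, by (8),

$$\mathrm E\int\min(|G^{(i)}|,y(w))^s\lesssim\sum_{\ell\ge w}y(\ell)^s\Big(\frac\ell\tau\Big)^{1/2}\Big(\frac\ell w\Big)^{1/2}.$$

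The terms are proportional to $\tau^{s-1/2}\ell^{1-is}$. They decrease geometrically, since the case $p=\infty$, $s=i=1$ is excluded. The first term equals $y(w)^sw^{-m}$.

On a cell $I$ of length $w$, (7) gives $|F^{(i)}|\lesssim y(w)[P(I)+w^mV(I)]/A$. Thus

$$\int\min(|F^{(i)}|,y(w))^s\lesssim y(w)^s\,w\sum_I\Big[\Big(\frac{P(I)}A\Big)^{1/2}+\frac{w^mV(I)}A\Big]\lesssim y(w)^sw^{-m}.$$

This proves $\mathrm E\|\Delta\|_s^s\lesssim n^{-\rho s}$.

*The case $p=1$.* Here $a=m$, $w=h$ and $\lambda=h^r$. Let $I_k$ be the cells of length $\Lambda h$, with a new large constant $\Lambda$. For a polynomial $Q$ of degree at most $m$ and $u=G-Q$, the same comparison gives

$$\int_{I_k}|u|+\frac\lambda2\int_{I_k}|u^{(r)}|\le2\int_{I_k^*}|F_n-Q|+K\Lambda^{-r}\int_{I_k^*}|u|.$$

Fix $j$, multiply by $4^{-|k-j|}$ and sum over $k$. The sums are finite because $G-F_n\in L_1$. For large $\Lambda$ the last term is absorbed on the left, and (7) yields

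$$\operatorname*{ess\,sup}_{I_j}|u^{(i)}|\lesssim h^{-i}\sum_k4^{-|k-j|}\sup_{I_k}|F_n-Q|.$$

Take for $Q$ the shifted Taylor polynomial at the centre of $I_j$, and put $z_l=\omega(I_l)+h^mV(I_l)$. Then $\sup_{I_k}|F_n-Q|\lesssim(1+|k-j|)^m\sum_lz_l$, where $l$ runs from $j$ to $k$. Consequently,

$$\operatorname*{ess\,sup}_{I_j}|\Delta|\lesssim h^{-i}\sum_l2^{-|l-j|}z_l.$$

By (8) and (9), $\sum_l\mathrm E\,\omega(I_l)^s\lesssim\sigma^s/h$. Young's convolution inequality and (10) now give

$$\mathrm E\|\Delta\|_s^s\lesssim h^{1-is}\sum_l\mathrm Ez_l^s\lesssim(\sigma h^{-i})^s+h^{(m-i)s+1}=2n^{-\rho s}.\qquad∎$$

**Proof of Corollary 2.5.** The first two assertions follow from Theorems 2.1, 2.2 and 2.4 with $i=1$ and $s=2$.

For the last one, note that the construction of $F$ and Step 1 in the proof of Theorem 2.1 used only $A=w^a$, $w\to0$, $nw^m\to\infty$ and (11). Take $a=m$ and $w=c\beta^{1/r}$. By (12), adding $v_1$ lowers $\|e\|_1+\beta R(G)$ by at least $\beta-240mw^r$. This exceeds $\beta/2$ for small $c$. Hence, with probability tending to one, every $L_1$-MPD estimator with this $\beta$ satisfies

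$$\|\hat F_n'-f\|_2^2>\delta^2w^{2m-1}\asymp n^{-(2m-1)/(2m+1)}.\qquad∎$$
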